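\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\textsf{\textup{regret}}}
\newcommand{\gpl}{\textsf{\textup{GPL}}}
\newcommand{\rew}{\textsf{\textup{REW}}}

\title{A Two-Point Proof of the $O(\sqrt{T})$ Regret Bound\\
for Online Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits \emph{online non-convex optimization}, where the costs are
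only required to be $L$-Lipschitz on a subset of an $n$-dimensional cube of edge
$D$. Yang, Tan and Wong showed that a regret of $O(n^{5/2}DL\sqrt{T})$ is
attainable. We prove this in a few lines, with $n$ in place of $n^{5/2}$. The
player replaces the unseen costs by Gaussian linear functions and follows the
leader. The analysis is one comparison of two points and one telescoping sum. It
uses no hierarchy of subsets, no bound for the expert problem and no stability
estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Online Convex Optimization (OCO) \cite{Zinkevich}, a player picks a point of a
bounded set in each of $T$ rounds and then pays a convex cost that was not known
in advance. The \textbf{regret} measures how much more the player pays than the
best single point would have paid. Its optimal order is $\sqrt{T}$ \cite{Hazan}.
Online non-convex optimization is the same game with costs that are merely
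Lipschitz.

Several methods are known for the non-convex problem. Maillard and Munos
\cite{MM} and Krichene et al.\ \cite{Krichene} obtained $O(\sqrt{T\log T})$ by
exponential weighting. Yang, Tan and Wong \cite{YTW} (see also \cite{YDHTW})
removed the logarithm with Recursive Exponential Weighting (\rew). Their proof
builds a tree of subsets, bounds the regret of an expert algorithm at each node,
and sums over the scales. Cesa-Bianchi et al.\ \cite{CGGG} used such a tree in a
contextual setting. Agarwal, Gonen and Hazan \cite{AGH} turned to Follow the
Perturbed Leader \cite{Hannan,KV} and obtained $O(T^{2/3})$, which Suggala and
Netrapalli \cite{SN} improved to $O(n^{3/2}\sqrt{T})$ in dimension $n$. The
latter proof combines a be-the-leader induction, two monotonicity lemmas and a
coordinatewise estimate of the distance between consecutive decisions. The recent
work \cite{CPT} also relies on that estimate. Finally, Hazan's book
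\cite[Theorem~14.2 and Sec.~14.3.3]{Hazan} has an upper bound with a factor
$\sqrt{n}$ and shows that this factor is necessary on a Euclidean ball, so we
claim no novelty for the rate. (We did not have access to the proof of that upper
bound, and our comparison of proofs does not cover it.)

This paper gives a direct proof, based on an algorithm that we call Gaussian
Playout (\gpl). Start with $T$ random linear costs and exchange them, one per
round, for the true costs. We show that each exchange raises the expected offline
optimum by at least the player's expected cost in that round. Summing over the
rounds gives the bound of \cite{YTW}, under the same assumptions and with smaller
constants. The only facts used about Gaussian variables are their mean absolute
value and the law of an independent sum. The simplification comes from changing
the algorithm. For readers who want the inequality for \rew{} itself,
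Sec.~\ref{sec:rew} gives a separate short derivation along the original lines.

Two ideas are borrowed. Simulating the future at random and telescoping the
resulting potential is the \emph{random playout} method of Rakhlin, Shamir and
Sridharan \cite{RSS}; see also \cite{ALST} for Gaussian perturbations with linear
costs. Dominating a Lipschitz increment by a random linear function at two points
is the key step in Maurer's vector contraction inequality \cite{Maurer}, which
extends an argument of Meir and Zhang \cite{MZ}. Our observation is that when one
of the two points is the current leader, this comparison bounds the player's cost
directly.

\section{Problem Setting and the Target Bound}\label{sec:setting}

The decision set $\K\subset\R^n$ is non-empty and lies in a cube of edge $D$,
which we translate to $[-D/2,D/2]^n$. In round $t$ the player draws $\x_t\in\K$,
pays $f_t(\x_t)$, and then sees all of $f_t$. The costs come from a family
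$\mathcal{F}$ of functions $f:\K\to\R$ satisfying
\begin{equation}\label{eq:lip}
|f(\x)-f(\y)|\le L\|\x-\y\|_2,\qquad \x,\y\in\K .
\end{equation}
Write $F_t=f_1+\dots+f_t$ and $F_0=0$. With the expectation taken over the
player's randomness,
\[
\regret_T\overset{\text{def}}{=}\sup_{f_1,\dots,f_T\in\mathcal{F}}
\Big\{\sum_{t=1}^T\E f_t(\x_t)-\inf_{\K}F_T\Big\}.
\]

The main theorem of \cite{YTW} states that \rew{}, playing on a grid with $2^m$
cells per axis, attains
\begin{equation}\label{eq:target}
\regret_T\le\big(8n^{5/2}+n^{3/2}\big)DL\sqrt{T}
+\frac{\sqrt{n}}{2^m}DLT+4n^{5/2}DL .
\end{equation}
Once $2^m\ge\sqrt{T}$, the middle term is at most $\sqrt{n}DL\sqrt{T}$ and the
regret is $O(\sqrt{T})$.\footnote{The choice is printed as $m=\ln\sqrt{T}$ in
\cite{YTW}. The substitution made there requires the logarithm to base $2$.}

\section{Gaussian Playout Online Algorithm}\label{sec:gpl}

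The algorithm works on any non-empty compact set $\cS\subseteq\K$. If $\K$ is
compact, one can take $\cS=\K$. To cover every $\K$ and every $m$ in
\eqref{eq:target}, we first recall the grid of \cite{YTW}.

\subsection{Set Discretization}

Partition the cube into $2^{mn}$ sub-cubes of edge $D/2^m$, and let $\cS_m$
consist of one point of $\K$ from each sub-cube that meets $\K$. Every point of
$\K$ is within distance $\sqrt{n}D/2^m$ of $\cS_m$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:grid}
\min_{\cS_m}F_T-\inf_{\K}F_T\le\frac{\sqrt{n}}{2^m}DLT .
\end{equation}

\subsection{The Gaussian Playout (\gpl) Online Algorithm}

Let $\g\sim N(0,2\pi L^2I_n)$. A standard normal variable has mean absolute value
$\sqrt{2/\pi}$, so
\begin{equation}\label{eq:gauss}
\E|\ip{\g}{\bv}|=2L\|\bv\|_2\qquad\text{for all }\bv\in\R^n .
\end{equation}
Applying this to the coordinate vectors gives
\begin{equation}\label{eq:width}
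\E\max_{\x\in\cS}|\ip{\g}{\x}|\le\frac{D}{2}\,\E\|\g\|_1=nDL .
\end{equation}
In round $t$, \gpl{} pretends that the $T-t$ later costs are independent copies
of $\ip{\g}{\cdot}$. Their sum has the law of $\sqrt{T-t}\,\ip{\g}{\cdot}$, so
one Gaussian vector per round suffices.

\begin{algorithm}[H]
\caption{Gaussian Playout (\gpl) Online Algorithm}
\begin{algorithmic}[1]
\Require compact set $\cS\subseteq\K$, $T$, $L$
\For{$t=1$ to $T$}
\State Set $s_t=T-t$ and draw an independent copy $\g_t$ of $\g$
\State Play a minimizer $\x_t$ of $F_{t-1}+\sqrt{s_t}\,\ip{\g_t}{\cdot}$ over
$\cS$, breaking ties lexicographically
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis for \gpl}

We first bound the cost of a leader by the effect of exchanging one Gaussian cost
for one true cost.

\begin{lemma}\label{lem:two}
Let $\x$ minimize a continuous function $h$ over $\cS$, and let $f$ satisfy
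\eqref{eq:lip}. Then
\[
f(\x)\le\min_{\cS}\,(h+f)-\E\min_{\cS}\big(h+\ip{\g}{\cdot}\big).
\]
\end{lemma}

\begin{proof}
Let $\y$ minimize $h+f$ over $\cS$. Then
\begin{align*}
\E\min_{\cS}\big(h+\ip{\g}{\cdot}\big)
&\overset{(a)}{\le} h(\y)+\E\min\big\{\ip{\g}{\x},\ip{\g}{\y}\big\}\\
&\overset{(b)}{=} h(\y)-L\|\x-\y\|_2
\;\overset{(c)}{\le}\; h(\y)+f(\y)-f(\x).
\end{align*}
Inequality (a) keeps only the two points $\x,\y$ in the minimum and uses
$h(\x)\le h(\y)$. Equality (b) follows from
$\min\{p,q\}=\frac12(p+q)-\frac12|p-q|$, $\E\g=0$ and \eqref{eq:gauss}.
Inequality (c) is \eqref{eq:lip}.
\end{proof}

Adding this inequality over the rounds yields the main result.

\begin{theorem}\label{thm:main}
For every sequence of costs satisfying \eqref{eq:lip}, \gpl{} guarantees
\begin{equation}\label{eq:main}
\sum_{t=1}^T\E f_t(\x_t)-\min_{\cS}F_T\le nDL\sqrt{T}.
\end{equation}
In particular, with $\cS=\cS_m$,
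\[
\regret_T\le nDL\sqrt{T}+\frac{\sqrt{n}}{2^m}DLT ,
\]
which is at most $(n+\sqrt{n})DL\sqrt{T}$ when $2^m\ge\sqrt{T}$.
\end{theorem}

\begin{proof}
Put $\Phi_t(s)=\E\min_{\cS}\big(F_t+\sqrt{s}\,\ip{\g}{\cdot}\big)$. Fix $\g_t$,
apply Lemma~\ref{lem:two} with $h=F_{t-1}+\sqrt{s_t}\,\ip{\g_t}{\cdot}$ and
$f=f_t$, and then average over $\g_t$. For $\g$ independent of $\g_t$, the vector
$\sqrt{s_t}\,\g_t+\g$ has the law of $\sqrt{s_t+1}\,\g$. Hence
\begin{equation}\label{eq:step}
\E f_t(\x_t)\le\Phi_t(s_t)-\Phi_{t-1}(s_t+1).
\end{equation}
Since $s_t=T-t$, the right side telescopes:
\[
\sum_{t=1}^T\E f_t(\x_t)\le\Phi_T(0)-\Phi_0(T)
=\min_{\cS}F_T-\sqrt{T}\;\E\min_{\cS}\ip{\g}{\cdot}.
\]
Now \eqref{eq:width} gives \eqref{eq:main}, and adding \eqref{eq:grid} gives the
rest.
\end{proof}

Theorem~\ref{thm:main} attains \eqref{eq:target} for all $n$, $m$ and $T$. The
proof is complete at this point and uses nothing from the next section.

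\section{Discussions on Extensions and on \rew}\label{sec:discussion}

\subsection{Unknown Horizon}

For fixed $m$, the decisions of \rew{} do not depend on $T$. \gpl{} can be given
this property at the price of a factor $2$, which is still within
\eqref{eq:target}.

\begin{proposition}
If \gpl{} is run with $s_t=t$, then \eqref{eq:main} holds for every $T$ with
$2nDL\sqrt{T}$ on the right side.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:step} is valid for any $s_t\ge0$. By
\eqref{eq:width}, $|\Phi_{t-1}(s)-\Phi_{t-1}(s')|\le nDL|\sqrt{s}-\sqrt{s'}|$, so
\[
\E f_t(\x_t)\le\Phi_t(t)-\Phi_{t-1}(t-1)+nDL\big(\sqrt{t+1}-\sqrt{t-1}\big).
\]
Sum over $t$. We have $\Phi_0(0)=0$, and $\Phi_T(T)\le\min_{\cS}F_T$ because
$\E\g=0$. The differences of square roots add up to
$\sqrt{T+1}+\sqrt{T}-1\le2\sqrt{T}$.
\end{proof}

\subsection{Other Variants of the Game}

\emph{Adaptive costs.} Suppose that $f_t$ may depend on $\x_1,\dots,\x_{t-1}$.
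Since $\g_t$ is fresh, the law $P_t$ of $\x_t$ given the past and $f_t$ is
determined by $f_1,\dots,f_{t-1}$. Inequality \eqref{eq:main} says that
$\sum_t\int f_t\,dP_t-\min_{\cS}F_T\le nDL\sqrt{T}$ for every sequence of costs,
and thus for the realized one. Taking expectations gives the same bound on the
expected regret.

\emph{Inexact minimization.} If each $\x_t$ minimizes its objective only up to
$\varepsilon$, step (a) loses $\varepsilon$ and the regret bound grows by
$\varepsilon T$.

\emph{Other decision sets.} The cube enters \eqref{eq:main} only through
\eqref{eq:width}. For any compact $\K$, the last display in the proof of
Theorem~\ref{thm:main} gives $\regret_T\le\sqrt{2\pi T}\,L\,w(\K)$, where
$w(\K)=\E\max_{\x\in\K}\ip{\boldsymbol{z}}{\x}$ with
$\boldsymbol{z}\sim N(0,I_n)$ is the Gaussian width. For a ball of radius $r$
this bound is at most $Lr\sqrt{2\pi nT}$. When $T\ge n$, that is the order of the
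lower bound in \cite[Sec.~14.3.3]{Hazan}.

\subsection{The Bound for \rew{} Itself}\label{sec:rew}

For completeness we also prove \eqref{eq:target} for the original algorithm. The
argument is that of \cite{YTW}, shortened by the standard device of normalizing
the exponential potential so that it is monotone in the learning rate. We claim
no new idea in this subsection.

For $0\le l\le m$, a layer-$l$ \emph{cell} is a non-empty intersection of $\cS_m$
with a dyadic sub-cube of edge $D/2^l$. Its \emph{children} are the at most $2^n$
layer-$(l+1)$ cells inside it. In round $t$, \rew{} walks from the layer-$0$ cell
down to a single point and plays that point. Let $v_t(Q)$ be the expected cost in
round $t$, given that the walk visits $Q$. From a layer-$l$ cell, the walk moves
to the child $j$ with probability
\[
p_t(j)\propto\exp\Big(-\frac{\eta_t}{b_l}\sum_{\tau<t}v_\tau(j)\Big),
\qquad \eta_t=\frac{1}{\sqrt{t}},\qquad b_l=\frac{2n^{3/2}DL}{2^l}.
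\]
(In \cite{YTW} the least cost in the parent cell is subtracted from $v_\tau(j)$.
This does not change $p_t$.)

\begin{proposition}
\rew{} satisfies
$\regret_T\le(4n^{5/2}+n^{3/2})DL\sqrt{T}+\sqrt{n}\,2^{-m}DLT$, and hence
\eqref{eq:target}.
\end{proposition}

\begin{proof}
Fix a cell $Q$ in layer $l<m$, with $N$ children $j$, and put
\[
R_t(j)=\sum_{\tau\le t}\frac{v_\tau(Q)-v_\tau(j)}{b_l},\qquad
M_t(\eta)=\frac1\eta\ln\Big(\frac1N\sum_j e^{\eta R_t(j)}\Big).
\]
Then $p_t(j)\propto e^{\eta_tR_{t-1}(j)}$. For $j\sim p_t$, the increment
$X=R_t(j)-R_{t-1}(j)$ has mean zero. It lies in an interval of length $1$,
because costs within $Q$ differ by at most $\sqrt{n}DL/2^l\le b_l$. Hoeffding's
lemma states that $\ln\E e^{\eta X}\le\eta^2/8$ for any such variable, so
$M_t(\eta_t)\le M_{t-1}(\eta_t)+\eta_t/8$. By the power mean inequality $M_t$ is
non-decreasing in $\eta$, so $M_t(\eta_{t+1})\le M_t(\eta_t)$. Since
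$M_0\equiv0$, we get $M_T(\eta_T)\le\sum_{t\le T}\eta_t/8\le\sqrt{T}/4$.
Therefore, for every child $j$,
\[
\sum_{t=1}^T\big(v_t(Q)-v_t(j)\big)=b_lR_T(j)
\le b_l\Big(M_T(\eta_T)+\frac{\ln N}{\eta_T}\Big)
\le b_l\Big(n+\frac14\Big)\sqrt{T}.
\]
Add these inequalities along the path from the layer-$0$ cell to a minimizer of
$F_T$ over $\cS_m$. The left sides add up to
$\sum_t\E f_t(\x_t)-\min_{\cS_m}F_T$, and $\sum_lb_l\le4n^{3/2}DL$. Adding
\eqref{eq:grid} finishes the proof.
\end{proof}

\section{Conclusion}

We have given a short proof that $O(\sqrt{T})$ regret is attainable for Lipschitz
costs without convexity, with bounds smaller than those of \cite{YTW}. It rests
on one fact: between any two points, a Gaussian linear cost offers an expected
saving of $L$ times their distance, and an $L$-Lipschitz cost cannot vary between
them by more than that.

\end{document}
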